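\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Clustered Monte Carlo Sampling for Small-Dispersion KdV: Weak Prediction from a Dispersion-Independent Number of Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Monte Carlo-type Neural Operator (MCNO) gathers its nonlocal information from one random set of points. We ask whether such a set can predict a solution that it is far too small to resolve. We consider the periodic Korteweg--de Vries (KdV) equation with dispersion length $\delta$, on a fixed time interval, with arbitrary measurable data of bounded amplitude. For every $\delta\le 1/N$, we show that $N$ random points, placed in clusters adapted to $\delta$, determine the solution with expected $H^{-1}$ error $CN^{-\alpha}$. Here $C$ does not depend on $\delta$, and $\alpha$ is a small absolute constant. The predictor copies the sampled values onto a uniform grid and runs KdV with a larger dispersion. One set of MCNO weights attains the same bound at the final time for all these $\delta$. Clusters are necessary for any sample drawn independently of the input. In particular, for every $k$ there is a fixed accuracy at which independent uniform sampling needs at least $c_k\delta^{-1+1/k}$ points as $\delta\to0$. The main tool is a H\"older stability estimate, uniform as $\delta\to0$, that controls the $H^{-1}$ distance between two $L^2$-bounded solutions by the local spectral profiles of their data.
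\end{abstract}

\section{Introduction}

Neural operators approximate maps between function spaces, such as the map from the data of a partial differential equation to its solution. DeepONet \cite{lu} reads the input at fixed sensors, and the Fourier Neural Operator \cite{li} reads it on a uniform grid. Their usual guarantees concern compact sets of inputs \cite{kovachki} or depend on Sobolev norms \cite{lst}. They become informative once the input is resolved.

Choutri, Chauhan, Mazhar and Jabari \cite{mcno} introduced the Monte Carlo-type Neural Operator (MCNO). It draws a uniform sample once, attaches a learnable matrix to each sample index, and interpolates back to the grid. They tested it on the Burgers and Korteweg--de Vries (KdV) equations, and bounded the quadrature error of one layer for a fixed Lipschitz integrand. They proposed problem-aware sampling as a further direction. Their bound leaves open whether the sampled values contain enough information to predict the solution. Monte Carlo integration needs no resolution of the integrand, so one may hope that Monte Carlo operator learning needs none either.

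KdV with a small dispersion length $\delta$ is a severe test of this hope. Its solutions oscillate at wavelength $\delta$, and nothing damps the oscillations. With gradients of order $1/\delta$, the standard energy estimate for the difference of two solutions loses a factor $e^{CT/\delta}$. Oscillations in the data also drive the mean flow, so local averages of the data are not enough.

The related analytical literature studies limits as $\delta\to0$. Lax and Levermore \cite{ll} and Venakides \cite{ven} found the weak limit for special classes of data. G\'erard \cite{gerard} recorded the case of general data on the line as open, and the recent preprint \cite{airy} treats the weak limit on the line. For oscillatory data, soliton gas theory predicts that the local density of states governs the large scales \cite{el,bde,doyon}. Aggarwal and Nicoletti \cite{an} proved a hydrodynamic limit of this kind for the Toda lattice. A sampling guarantee needs a finite error bound between two arbitrary solutions with different dispersions. To our knowledge, no such bound was available.

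In this work, we prove that bound on the circle and use it to design the sample. Replacing a small parameter by a larger one is an idea from seamless multiscale methods \cite{erv}. Our spectral density comes from the theory of Johnson--Moser and Kotani \cite{jm,kotani}, and related conservation laws appear in \cite{kv}. Subharmonicity of transfer matrix norms is classical \cite{cs}. The new step is to apply it between points of space-time, where it plays a role like that of Kruzhkov's entropy inequalities \cite{kru}, and to derive a quantitative comparison principle from it.

\medskip
\noindent\textbf{Contributions.} For periodic KdV on a fixed time interval, with errors measured in $H^{-1}$:
\begin{itemize}
\item We prove H\"older stability in terms of a local spectral profile, for all data in an $L^2$ ball and uniformly as $\delta\to0$ (Theorem~\ref{thm:stab}).
\item For bounded data and known $\delta\le1/N$, we construct a sample of size $N$ with expected error $CN^{-\alpha}$ (Theorem~\ref{thm:main}). The same MCNO weights serve all these $\delta$ (Corollary~\ref{cor:net}).
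\item We show that, at high accuracy and small $\delta$, every successful non-adaptive sample contains clusters. Independent uniform sampling needs a power of $1/\delta$ whose exponent tends to one as the tolerance tends to zero (Theorem~\ref{thm:low} and Corollary~\ref{cor:iid}).
\end{itemize}

Section II sets up the problem. Section III gives the sample and the error bounds. Section IV compares sampling designs, and Section V concludes. The proofs are in the appendix.

\section{Learning the KdV Operator}

\subsection{Operator Approximation}
On $\mathbb T=\mathbb R/\mathbb Z$, and for $0<\delta\le1$, consider real solutions of
\begin{equation}\label{kdv}
q_t=6qq_x-\delta^2q_{xxx},\qquad q(\cdot,0)=q_0 .
\end{equation}
The flow $\mathcal S_\delta(t)$ is globally well posed in $L^2(\mathbb T)$ and preserves smoothness \cite{bourgain}. It conserves the $L^2$ norm and the mean $\bar q$. The function $u(x,t)=-12\delta^{-2}q(x,t/\delta^2)$ solves the benchmark equation $u_t=-\frac12uu_x-u_{xxx}$ of \cite{mcno}.

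\begin{assumption}\label{ass}
The input $q_0$ is a Borel function with $|q_0|\le M$. It may depend on $\delta$ in any way.
\end{assumption}

We fix $M$ and a final time $T$. Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $M$ and $T$. We use the norm
\[
\|f\|_{H^{-1}}^2=\sum_{j\in\mathbb Z}(1+4\pi^2j^2)^{-1}|\hat f(j)|^2 .
\]
It controls each Fourier coefficient and each smooth local average. It does not track individual oscillations of wavelength $\delta$.

\subsection{Iterative Update Framework}
Given points $y_1,\dots,y_N$, we use the MCNO update in its summed form:
\begin{equation}\label{net}
v_0(x)=\mathsf P(q_0(x),x),\qquad
v_{l+1}(x)=\operatorname{ReLU}\Big(\mathsf Wv_l(x)+\frac1N\sum_{i=1}^N\phi_iv_l(y_i)\Big).
\end{equation}
The lifting $\mathsf P$ is affine and receives the coordinate $x\in[0,1)$. A pointwise ReLU network $\mathsf Q$ maps the last layer to the output. The matrix $\phi_i$ belongs to the index $i$, so the points can be moved without changing the weights.

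\subsection{Spectral Profile}
For $\im z>0$, let $\psi$ be a nonzero solution of $-\delta^2\psi''+q_0\psi=z\psi$ on $\mathbb R$ that decays at $-\infty$. The \emph{spectral profile} of the pair $(q_0,\delta)$ is
\begin{equation}\label{profile}
G(y,z)=\frac\delta2\log\frac{\int_{-\infty}^y|\psi|^2}{\int_{-\infty}^0|\psi|^2}.
\end{equation}
Its derivative in $y$ is a local Lyapunov exponent. For bounded data and fixed $z$, this derivative essentially depends only on the data within distance $O(\delta)$ of $y$. Thus $G$ is an integral of a local quantity, and can be estimated by Monte Carlo. We compare profiles on the sets
\[
\mathcal K_\rho=\{z:\ |z|\le1/\rho,\ \im z\ge\rho\}.
\]

\section{MC-type Neural Operator with Clustered Samples}

\subsection{Monte Carlo sampling in windows}
Let $N=n^3$ with $n\ge2$, and let $\delta\le1/N$. Divide $\mathbb T$ into $n$ equal strata. Each contains $K=\lfloor 1/(n^2\delta)\rfloor$ consecutive windows of length $n\delta$. Choose one window per stratum, divide it into $n^2$ equal cells, and draw one point per cell:
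\begin{equation}\label{design}
x_j=\frac jn+n\delta J_j,\qquad y_{j,i}=x_j+\frac{\delta}{n}(i+\xi_{j,i}),\qquad 0\le j<n,\quad 0\le i<n^2 .
\end{equation}
The $J_j$ are uniform on $\{0,\dots,K-1\}$, the $\xi_{j,i}$ are uniform on $[0,1)$, and all are independent.

\subsection{Interpolation for grid reconstruction}
We interpolate by sample index. This discards the gaps between windows and stretches each window over its stratum. The dispersion length is stretched by the same factor.

\begin{algorithm}[h]
\caption{Prediction from a clustered sample}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Given:} the points \eqref{design}, drawn once
\STATE \textbf{Input:} the $N$ values $q_0(y_{j,i})$
\STATE Interpolate: set $\tilde q_0=q_0(y_{j,i})$ on $[\,j/n+i/N,\ j/n+(i+1)/N)$
\STATE \textbf{Output:} $\tilde q(t)=\mathcal S_{\tilde\delta}(t)\tilde q_0$, where $\tilde\delta=n^{-2}$
\end{algorithmic}
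\end{algorithm}

The last two steps do not involve $\delta$.

\subsection{Bounding the Monte Carlo estimation error}

\begin{theorem}\label{thm:main}
There is an absolute constant $\alpha>0$ with the following property. Under Assumption~\ref{ass}, for every $N=n^3$ with $n\ge2$ and every $0<\delta\le1/N$, Algorithm~\ref{alg} satisfies
\[
\E\sup_{0\le t\le T}\|\tilde q(t)-\mathcal S_\delta(t)q_0\|_{H^{-1}}\le CN^{-\alpha}.
\]
\end{theorem}

The expectation is over the sample. By Fubini's theorem and Markov's inequality, for any given distribution of such inputs, a single frozen draw has mean error at most $10CN^{-\alpha}$ with probability at least $0.9$.

\begin{corollary}\label{cor:net}
For each such $N$ there is a network \eqref{net} with one update and $N+2$ channels, whose weights depend only on $N,M,T$, with the following property. For every $\delta\le1/N$ and every $q_0$ satisfying Assumption~\ref{ass}, its output on the sample \eqref{design} has expected $H^{-1}$ distance at most $CN^{-\alpha}$ from $\mathcal S_\delta(T)q_0$.
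\end{corollary}

We do not bound the size of $\mathsf Q$. Both results rest on a deterministic estimate.

\begin{theorem}\label{thm:stab}
Let $\|q_0\|_{L^2},\|\tilde q_0\|_{L^2}\le M$ and $0<\delta,\tilde\delta\le\rho\le1$. Suppose that the profiles of $(q_0,\delta)$ and $(\tilde q_0,\tilde\delta)$ satisfy $|G-\tilde G|\le\rho$ on $[0,1]\times\mathcal K_\rho$. Then
\[
\sup_{0\le t\le T}\|\mathcal S_\delta(t)q_0-\mathcal S_{\tilde\delta}(t)\tilde q_0\|_{H^{-1}}\le C\rho^{1/3000}.
\]
\end{theorem}

The ratio $\delta/\tilde\delta$ is arbitrary, and $T$ is not limited by wave breaking. We have not optimized the exponent.

The idea is as follows. The profile extends to a function $\Gamma(x,t,z)$, from which $q(t)$ can be read off at large $z$. Up to a small error, $|\Gamma(x,t,z)-G(y,z)|$ equals $\delta$ times the logarithm of the norm of an entire matrix. It is therefore nearly subharmonic in $z$, even across the spectrum. Where $\Gamma>\tilde\Gamma$, we choose $y$ so that $G(y,z)$ lies between them. Then $\Gamma-\tilde\Gamma$ is locally a sum of two nearly subharmonic functions. It is small for large $z$ away from the real axis, and a maximum principle finishes the proof.

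\section{Comparison of Sampling Designs}

A \emph{non-adaptive sample} is a finite set of points, possibly random, drawn independently of the input. A \emph{predictor} is any measurable function of the points, the input values there, and independent randomness. Both may depend on $\delta$.

\subsection{Samples without clusters}

\begin{theorem}\label{thm:low}
For every integer $k\ge2$ there are $\varepsilon_k,\delta_k,C_k>0$, depending also on $M$ and $T$, such that the following holds for $\delta\le\delta_k$. Suppose that, with probability at least $1/2$, a non-adaptive sample has fewer than $k$ points in every interval of length $C_k\delta$. Then for every predictor $\hat q$ there is a smooth $q_0$ with $|q_0|\le M$ and
\[
\E\|\hat q-\mathcal S_\delta(T)q_0\|_{H^{-1}}\ge\varepsilon_k .
\]
\end{theorem}

The proof constructs two random inputs that such a sample cannot distinguish. Only one of them has negative spectrum, which corresponds to solitons. That input sends negative mass into a region that is initially empty, and the other cannot.

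\subsection{Independent uniform samples}

\begin{corollary}\label{cor:iid}
Consider independent uniform points, and the largest expected $H^{-1}$ error at time $T$ under Assumption~\ref{ass}.
\begin{enumerate}
\item For every $k\ge2$ and $\delta\le\delta_k$, an error below $\varepsilon_k$ requires at least $c_k\delta^{-1+1/k}$ points, where $c_k>0$ does not depend on $\delta$.
\item For every $\varepsilon>0$ there are $k'$ and $B$ such that $\lceil B\delta^{-1+1/k'}\rceil$ points give error at most $\varepsilon$ for all sufficiently small $\delta$.
\end{enumerate}
\end{corollary}

Table~\ref{tab} collects the bounds. Its first row is Theorem~\ref{thm:low} with $k=2$.

\begin{table}[h]
\centering
\caption{Number of points for $H^{-1}$ error $\varepsilon$ on bounded data, as $\delta\to0$.}\label{tab}
\begin{tabular}{|l|l|l|}\hline
\textbf{Design}&\textbf{Number of points}&\textbf{Range}\\\hline
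Uniform grid&at least $c/\delta$&$\varepsilon<\varepsilon_2$\\\hline
Independent uniform&at least $c_k\delta^{-1+1/k}$&$\varepsilon<\varepsilon_k$\\\hline
Clustered, as in \eqref{design}&at most $C\varepsilon^{-1/\alpha}$&$\varepsilon\le1$\\\hline
\end{tabular}
\end{table}

\section{Conclusion}

For bounded periodic data, one random sample predicts the large scales of a KdV solution with a number of points that stays bounded as the dispersion vanishes. Drawing the sample once and attaching weights to sample indices are both compatible with this. Independent placement of the points is not, and they must be clustered at the dispersion length.

Our exponent is far too small to guide a practical choice of $N$, and we report no experiments. The optimal exponent, the size and training of the output network, and non-integrable equations remain open.

\appendix

\subsection{\textbf{Estimates for one solution}}

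Let $q$ be a smooth solution of \eqref{kdv} with $\|q_0\|_2\le M$. The estimates that involve a single time also apply to $L^2$ data. Write
\[
D=\delta\partial_x,\qquad z=E+i\eta\ \ (\eta>0),\qquad \kappa=\sqrt{-z}=a-ib\ \ (a,b>0).
\]
Then $E=b^2-a^2$ and $\eta=2ab$. Put $\langle z\rangle=1+|z|$ and $X=\langle z\rangle+1/\eta$. The letter $p$ denotes an absolute exponent, which may increase from line to line.

The Lax system
\begin{equation}\label{lax}
D^2\psi=(q-z)\psi,\qquad \psi_t=(4z+2q)\psi_x-q_x\psi
\end{equation}
is compatible for every $z\in\mathbb C$, and has a two-dimensional space of solutions on $\mathbb R^2$. For space-time points $P,P'$, let $\mathbf T(P,P';z)$ map $(\psi,D\psi)(P')$ to $(\psi,D\psi)(P)$. This matrix is entire in $z$, real for real $z$, and has determinant one. Hence
\[
S(P,P';z)=\delta\log\|\mathbf T(P,P';z)\|
\]
is continuous, nonnegative and subharmonic on $\mathbb C$, and is invariant under conjugation of $z$.

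The shift $x\mapsto x+1$ acts on the solution space. For $\eta>0$ its eigenvalues are off the unit circle, since $-D^2+q$ is self-adjoint. We obtain Floquet solutions $\psi$ and $\psi_+$ of \eqref{lax} that decay exponentially at $-\infty$ and $+\infty$ respectively. Set $F=\delta^{-1}\int_{-\infty}^x|\psi|^2$. Then $\im(\bar\psi D\psi)=-\eta F$, so $\psi$ has no zeros. Define
\[
m=\frac{D\psi}{\psi},\qquad \beta=-\im m>0,\qquad \gamma=\frac{|\psi|^2}{2F}=\frac\eta{2\beta},
\]
\[
\Gamma(P,z)=\frac\delta2\log\frac{F(P)}{F(0,0)},\qquad h(P,z)=\delta\log\Big|\frac{\psi(P)}{\psi(0,0)}\Big|.
\]
In the upper half-plane, $m$ is holomorphic and $h$ is harmonic. We have $\Gamma_x=\gamma$ and $\Gamma(y,0,z)=G(y,z)$. Moreover, $\Gamma(x+1,t,z)=\Gamma(x,t,z)+\ell(z)$, where $\ell(z)=G(1,z)=\int_{\mathbb T}\gamma$.

\medskip
\noindent\textbf{Two identities.} Put $w=\sqrt\gamma$. The imaginary part of $Dm+m^2=q-z$ gives $\re m=\gamma+Dw/w$. The real part then gives
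\begin{equation}\label{space}
q=\frac{D^2w}{w}+2D\gamma+f(\gamma),\qquad
f(\gamma)=\gamma^2+E-\frac{\eta^2}{4\gamma^2}=\frac{(\gamma^2-a^2)(\gamma^2+b^2)}{\gamma^2}.
\end{equation}
Differentiating $DF=|\psi|^2$ with the help of \eqref{lax} gives
\begin{align*}
\delta\partial_tDF&=(4E+2q)D^2F-2Dq\,DF+8\eta^2F,\\
D^4F&=4(q-E)D^2F+2Dq\,DF+4\eta^2F .
\end{align*}
Eliminating $\eta^2F$ and integrating from $-\infty$ yields $\delta F_t=2D^3F+(12E-6q)DF$. Since $DF=2\gamma F$,
\begin{equation}\label{time}
\Gamma_t=8\gamma^3+(12E-6q)\gamma+D(2D\gamma+6\gamma^2).
\end{equation}

\begin{lemma}\label{lem:point}
At every point,
\begin{equation}\label{point}
|m|+\beta^{-1}+\gamma+\gamma^{-1}\le C(X/\delta)^p .
\end{equation}
If $|q_0|\le M$, the right side can be replaced by $CX^p$ at $t=0$. For all $P,P'$,
\begin{equation}\label{transfer}
|h(P,z)-\Gamma(P,z)|+\Big|S(P,P';z)-|\Gamma(P,z)-\Gamma(P',z)|\Big|\le C\delta\log(X/\delta).
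\end{equation}
\end{lemma}

\begin{proof}
Fix $t$ and $x$, and put $\Psi(s)=\psi(x-\delta s)/\psi(x)$. Then $\int_0^\infty|\Psi|^2=\beta/\eta$. For a second pair $(\tilde q,\tilde\delta)$ and a point $\tilde x$, integration of the derivative of the Wronskian gives
\begin{equation}\label{wronsk}
m(x)-\tilde m(\tilde x)=\int_0^\infty\big[q(x-\delta s)-\tilde q(\tilde x-\tilde\delta s)\big]\Psi(s)\tilde\Psi(s)\,ds .
\end{equation}
Take $\tilde q=0$. By Cauchy--Schwarz,
\[
|m-\kappa|^2\le\beta Q/\eta,\qquad Q=\int_0^\infty q(x-\delta s)^2e^{-2as}\,ds\le M^2\Big(\frac1\delta+\frac1{2a}\Big).
\]
The term $1/\delta$ can be omitted if $|q|\le M$. Since $|m-\kappa|\ge|\beta-b|$, we get $\beta+b^2/\beta\le2b+Q/\eta$. Both $a$ and $b$ lie between $\eta/(2|z|^{1/2})$ and $|z|^{1/2}$. This proves \eqref{point} and its variant. The bound on $h-\Gamma$ follows from $|\psi|^2=2\gamma F$.

By reflection, $m_+=D\psi_+/\psi_+$ obeys the same upper bound as $m$, and $\im m_+>0$. Write
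\begin{equation}\label{diag}
\mathbf T=\mathbf B(P)\begin{pmatrix}\mu&0\\0&\mu_+\end{pmatrix}\mathbf B(P')^{-1},\qquad
\mathbf B=\begin{pmatrix}1&1\\m&m_+\end{pmatrix},\qquad \mu=\frac{\psi(P)}{\psi(P')},\quad \mu_+=\frac{\psi_+(P)}{\psi_+(P')}.
\end{equation}
As $|\det\mathbf B|\ge\beta$, we have $\|\mathbf B^{\pm1}\|\le C(X/\delta)^p$. Also $\mu\mu_+=\det\mathbf B(P')/\det\mathbf B(P)$. Hence $\log\|\mathbf T\|=\big|\log|\mu|\big|+O(\log(X/\delta))$, which completes \eqref{transfer}.
\end{proof}

The next bounds are averaged in $x$. The first two hold uniformly up to the real axis.

\begin{lemma}\label{lem:avg}
Let $\omega$ be a $C^1$ probability density on $\mathbb T$, and let $\|\cdot\|_\omega$ be the norm of $L^2(\omega\,dx)$. At any time, with $\nu^2=\|q\|_\omega^2+\delta\|\omega'\|_\infty\langle z\rangle^{3/2}$,
\begin{equation}\label{avg}
\|D\gamma\|_\omega\le C\nu,\qquad \|\gamma^2\|_\omega\le C(\nu+|z|),\qquad \|\gamma^2-a^2\|_\omega\le C(1+a/b)\nu .
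\end{equation}
If $z=2ia^2$ and $a\ge1$, then
\begin{equation}\label{recover}
\|q-4a(\gamma-a)\|_{H^{-1}}\le C(a^{-2}+\delta a).
\end{equation}
\end{lemma}

\begin{proof}
Multiply \eqref{space} by $D\gamma$, and separately by $\gamma^2\chi(\gamma)$ for a smooth function $\chi$. This gives
\begin{align}
2(D\gamma)^2&=qD\gamma-D\Theta_1,\label{I}\\
\gamma^2\chi f&=\gamma^2\chi q+\tfrac14(3\chi+2\gamma\chi')(D\gamma)^2-D\Theta_2,\label{II}
\end{align}
where
\[
\Theta_1=(Dw)^2+\frac{\eta^2}{4\gamma}+\frac{\gamma^3}3+E\gamma,\qquad
\Theta_2=\tfrac12\gamma\chi D\gamma+2\int_0^\gamma s^2\chi(s)\,ds .
\]
Integrating \eqref{I} gives $\|D\gamma\|_2\le\|q\|_2/2$. With $\chi=1$, the left side of \eqref{II} is $\gamma^4+E\gamma^2-\eta^2/4$, so integration gives $\|\gamma^2\|_2\le C(\|q\|_2+|z|)$. Multiplying \eqref{space} by $\gamma$ and integrating gives
\[
\int\Big((Dw)^2+\frac{\eta^2}{4\gamma}\Big)=\int\big(\gamma^3+(E-q)\gamma\big).
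\]
Therefore $\|\Theta_1\|_1\le C\langle z\rangle^{3/2}$ and $\|\Theta_2\|_1\le C\langle z\rangle^{3/2}\sup|\chi|$.

Now integrate the same two identities against $\omega$, using $|\int\omega D\Theta_i|\le\delta\|\omega'\|_\infty\|\Theta_i\|_1$. This proves the first two bounds in \eqref{avg}. For the third, take $\chi=(\gamma^2-a^2)/(\gamma^2+b^2)$ in \eqref{II}. Then
\[
\gamma^2\chi f=(\gamma^2-a^2)^2,\qquad |\gamma^2\chi|\le|\gamma^2-a^2|,\qquad |\chi|+|\gamma\chi'|\le2(1+a^2/b^2),
\]
and so $\|\gamma^2-a^2\|_\omega^2\le\nu\|\gamma^2-a^2\|_\omega+C(1+a^2/b^2)\nu^2$.

Finally, let $a=b\ge1$. Then $\|\gamma^2-a^2\|_2\le C$ and $\|\gamma-a\|_2\le C/a$. For $\chi=2/(\gamma^2+a^2)$ we have
\[
\gamma^2\chi f=4a(\gamma-a)+2(\gamma-a)^2,\qquad |\gamma^2\chi-1|\le\frac{|\gamma^2-a^2|}{a^2},\qquad |\chi|+|\gamma\chi'|\le \frac C{a^2}.
\]
By \eqref{II}, the function $q-4a(\gamma-a)-D\Theta_2$ has $L^1$ norm at most $C/a^2$. Also $|\Theta_2|\le|D\gamma|+4\gamma$, so $\|\Theta_2\|_2\le Ca$. Since $L^1\subset H^{-1}$, we obtain \eqref{recover}.
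\end{proof}

\begin{lemma}\label{lem:growth}
For $(x,t)\in[0,1]\times[0,T]$,
\begin{equation}\label{growth}
\ell\le C\langle z\rangle^{1/2},\qquad |\Gamma(x,t,z)|\le C\langle z\rangle^{4/3}\ell^{1/3}\le C\langle z\rangle^{3/2}.
\end{equation}
If also $|E|\le2\eta$ and $|z|\ge1$, then
\begin{equation}\label{sector}
\Gamma(x,t,z)=ax+t\big(12|z|\ell-16a^3-6a\bar q\big)+O(|z|^{-1/2}).
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar\Gamma(t)=\int_0^1\Gamma\,dx$. Then $|\Gamma-\bar\Gamma|\le\ell$, $|\bar\Gamma(0)|\le\ell$, and \eqref{time} gives
\[
\bar\Gamma'=\int\big(8\gamma^3+(12E-6q)\gamma\big).
\]
Lemma~\ref{lem:avg} gives $\|\gamma\|_4\le C\langle z\rangle^{1/2}$. H\"older's inequality gives $\int\gamma^3\le\ell^{1/3}\|\gamma\|_4^{8/3}$ and $\ell\le\|\gamma\|_2\le\ell^{1/3}\|\gamma\|_4^{2/3}$. These prove \eqref{growth}.

In the sector, $a$ and $b$ are comparable to $|z|^{1/2}$, so $\|\gamma^2-a^2\|_2\le C$ and $\|\gamma-a\|_2\le C/a$. Hence $\Gamma-\bar\Gamma=a(x-\frac12)+O(1/a)$, $\bar\Gamma(0)=a/2+O(1/a)$, and $\int q\gamma=a\bar q+O(1/a)$. Also
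\[
0\le\gamma^3-3a^2\gamma+2a^3=(\gamma-a)^2(\gamma+2a)\le 2(\gamma^2-a^2)^2/a .
\]
Insert these in the formula for $\bar\Gamma'$ and use $24a^2+12E=12|z|$.
\end{proof}

\noindent\textbf{Crossing the spectrum.} Put $\sigma=\exp(-\delta^{-1/2})$. For all real $E$ and $\eta$, define
\[
U(P,E+i\eta)=h\big(P,E+i(|\eta|+\sigma)\big).
\]
This function is continuous in $(P,z)$ and harmonic off the real axis. Fix a smooth radial probability density $\theta$ supported in the open unit disc, and let $\theta_r(z)=r^{-2}\theta(z/r)$. Convolutions and Laplacians below act on $z$.

We use the Beurling--Nevanlinna theorem \cite[Section 4.5]{ransford} in the following form. If $0\le v\le A$ is subharmonic on the unit disc and vanishes somewhere on each circle $|z|=s$ with $0\le s<1$, then $v(z)\le\frac4\pi A|z|^{1/2}$.

\begin{lemma}\label{lem:key}
Let $\delta\le1/4$, $0<r\le1/4$, $P\in[0,1]\times[0,T]$, $y\in\mathbb R$ and $z_0\in\mathbb C$. Suppose that $1+|y|+|z_0|\le R\le1/\delta$. Let $v$ be either of the functions $\pm\big(U(P,\cdot)-U((y,0),\cdot)\big)$. Then
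\[
(v*\theta_r)(z_0)>CR^{3/2}(r^{1/2}+\delta^{1/3})\quad\Longrightarrow\quad
\Delta(v*\theta_r)(z_0)\ge-CR^{3/2}\delta^{1/3}r^{-2}.
\]
\end{lemma}

\begin{proof}
Write $S=S(P,(y,0);\cdot)$ and $A=R^{3/2}$. Since $|G(y,z)|\le(1+|y|)\ell$, estimates \eqref{growth} and \eqref{transfer} give $S\le CA+C\delta\log(X/\delta)$ on $B(z_0,6)\setminus\mathbb R$, with $|\eta|$ in place of $\eta$. The logarithm is integrable. The sub-mean inequality on unit discs therefore gives $0\le S\le CA$ on $B(z_0,5)$.

Let $\mathcal M(z,s)=\max_{|\zeta-z|\le s}S(\zeta)$ and $S^*(z)=\mathcal M(z,\delta\sigma)$. The function $S^*$ is continuous and subharmonic. By the three circles theorem, $\mathcal M$ is convex in $\log s$. For $z,z'\in B(z_0,3)$ with $|z-z'|\le\sigma$, comparison of the radii $\delta\sigma$, $2\sigma$ and $1$ gives
\[
S^*(z')-S^*(z)\le\mathcal M(z,2\sigma)-\mathcal M(z,\delta\sigma)\le CA\frac{\log(2/\delta)}{\log(1/(\delta\sigma))}\le CA\delta^{1/3}.
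\]
The same holds with $z$ and $z'$ exchanged.

Take $z\in B(z_0,2)$. By symmetry, assume $\im z\ge0$, and let $z'=z+i\sigma$. On $B(z',\sigma/2)$, the right side of \eqref{transfer} is at most $C\delta^{1/2}$. On that disc the harmonic function $h(P,\cdot)-h((y,0),\cdot)$ is bounded by $CA$, so it varies by at most $CA\delta$ on $B(z',\delta\sigma)$. Thus $S^*(z')=|v(z)|+O(A\delta^{1/2})$. We conclude that
\[
\big|S^*-|v|\big|\le e:=CA\delta^{1/3}\qquad\text{on }B(z_0,2).
\]

On this disc, define $S_\pm=(S^*-2e)_+\mathbf 1_{\{\pm v>0\}}$. Both functions vanish near every zero of $v$, so both are continuous and subharmonic. They satisfy $S_+S_-=0$ and $|S_\pm-\max(\pm v,0)|\le3e$.

Suppose that $S_-(z_1)>0$ for some $z_1\in B(z_0,r)$. By the maximum principle, every circle about $z_1$ of radius less than one contains a point where $S_->0$. There $S_+=0$. The Beurling--Nevanlinna theorem gives $v\le CAr^{1/2}+3e$ on $B(z_0,r)$. This contradicts the hypothesis if its constant is large enough.

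Hence $S_-=0$ on $B(z_0,r)$, and $|v-S_+|\le6e$ there. The conclusion follows from $\Delta(S_+*\theta_r)\ge0$ and $\|\Delta\theta_r\|_1\le Cr^{-2}$.
\end{proof}

\subsection{\textbf{Proof of Theorem \ref{thm:stab}}}

\begin{proof}
For fixed $\delta$, the flow depends continuously on $q_0\in L^2$. So does the profile, uniformly on $[0,1]\times\mathcal K_\rho$, because the Floquet multipliers are simple. After mollifying and replacing $\rho$ by $2\rho$, we may assume that the data are smooth. The distance to be bounded is at most $2M$, so we may also assume that $\rho$ is small. Write
\[
\rho=\lambda^{-2000},\qquad r=\lambda^{-190},\qquad R=\lambda^{62},
\]
where $\lambda$ is large in terms of $M$ and $T$. Tildes refer to the second solution.

By \eqref{recover} and integration by parts, for $a\ge1$,
\begin{equation}\label{reduce}
\|q(t)-\tilde q(t)\|_{H^{-1}}\le Ca\sup_{0\le x\le1}|(\Gamma-\tilde\Gamma)(x,t,2ia^2)|+C(a^{-2}+\rho a).
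\end{equation}
At $t=0$, the choice $a=\rho^{-1/3}$ gives $|\bar q-\bar{\tilde q}|\le C\rho^{2/3}$.

Fix $P\in[0,1]\times[0,T]$. Define $u=U(P,\cdot)*\theta_r$ and $g_y=U((y,0),\cdot)*\theta_r$, and likewise $\tilde u$ and $\tilde g_y$. We bound $Z=u-\tilde u$ on
\[
\Omega=\{E+i\eta:\ |E|\le\lambda^{10},\ |\eta|\le\lambda^2+|E|/2\}.
\]

\noindent\textbf{The initial profiles.} Let $|y|\le\lambda^{61}$ and $z\in\Omega$. On $B(z,r)$, the functions $U((y,0),\cdot)$ and $\tilde U((y,0),\cdot)$ are bounded by $CR^{3/2}=C\lambda^{93}$. The part of this disc where $|\eta|<\rho$ has area at most $4\rho$.

On the remaining part, we make three replacements. Removing the shifts $\sigma,\tilde\sigma\le\rho^2$ costs $C\lambda^{93}\rho$, by the gradient estimate for harmonic functions. Replacing $h,\tilde h$ by $G,\tilde G$ costs $C\rho^{1/2}$, by \eqref{transfer}. Replacing $\tilde G$ by $G$ costs $(|y|+2)\rho$, by the hypothesis and the relation $G(y+1)=G(y)+G(1)$. The $L^1$ distance on the disc is therefore at most $C\lambda^{93}\rho^{1/2}$, and
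\begin{equation}\label{init}
|g_y-\tilde g_y|+|\Delta(g_y-\tilde g_y)|\le Cr^{-4}\lambda^{93}\rho^{1/2}=C\lambda^{-147}\quad\text{on }\Omega .
\end{equation}

\noindent\textbf{The interior inequality.} We claim that, for $z\in\Omega$,
\begin{equation}\label{interior}
Z(z)>1/\lambda\quad\Longrightarrow\quad\Delta Z(z)\ge-\lambda^{-21}.
\end{equation}
For integer $j$ we have $h((j,0),\cdot)=j\ell$, and so $g_j=jg_1$. By \eqref{growth}, \eqref{transfer} and Jensen's inequality,
\[
|u(z)|\le C\lambda^{14}g_1(z)^{1/3}+C\rho^{1/2},\qquad |u(z)|\le C\lambda^{15}.
\]
The same bounds hold for the second solution. If $Z(z)>1/\lambda$, then one of $g_1(z)$ and $\tilde g_1(z)$ is at least $c\lambda^{-45}$. By \eqref{init}, $g_1(z)\ge c\lambda^{-45}$ in either case. The intermediate value theorem now gives $|y|\le\lambda^{61}$ with $g_y(z)=\frac12(u+\tilde u)(z)$.

Both $(u-g_y)(z)$ and $(\tilde g_y-\tilde u)(z)$ exceed $1/(3\lambda)$. The threshold in Lemma~\ref{lem:key} is at most $C\lambda^{-2}$. The Laplacian of each of these two functions at $z$ is therefore at least $-C\lambda^{473}\rho^{1/3}$. Adding these inequalities and using \eqref{init} proves \eqref{interior}.

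\medskip
\noindent\textbf{The maximum principle.} At points of $\Omega$ with $\eta\ge1$, the mean value property and \eqref{transfer} give
\begin{equation}\label{ZG}
Z=(\Gamma-\tilde\Gamma)(P,\cdot)+O(\rho^{1/2}).
\end{equation}
On the sides $|\eta|=\lambda^2+|E|/2$, estimate \eqref{sector} then yields
\[
|Z|\le C(\lambda^{10}\rho+\lambda^5\rho^{2/3}+\lambda^{-1})\le C/\lambda .
\]
On the sides $|E|=\lambda^{10}$ we have $|Z|\le C\lambda^{15}$. Consider the barrier
\[
Z_0=\frac{C_*}\lambda+C_*\lambda^{-5}(E^2-\eta^2+2\lambda^4)+\lambda^{-21}(\lambda^{20}-E^2).
\]
On $\Omega$ we have $E^2-\eta^2+2\lambda^4\ge E^2/2$. For a large constant $C_*$, it follows that $Z_0\ge1/\lambda$ on $\Omega$ and $Z_0\ge Z$ on $\partial\Omega$. Also $\Delta Z_0=-2\lambda^{-21}$. At a positive interior maximum of $Z-Z_0$, \eqref{interior} would give $\Delta(Z-Z_0)>0$, which is impossible. Hence $Z\le Z_0$. Exchanging the two solutions gives $|Z|\le Z_0$.

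Take $a=\lambda^{1/3}$. Then $2ia^2\in\Omega$ and $Z_0(2ia^2)\le C/\lambda$. By \eqref{ZG} and \eqref{reduce},
\[
\|q(t)-\tilde q(t)\|_{H^{-1}}\le C\lambda^{-2/3}=C\rho^{1/3000}.\qedhere
\]
\end{proof}

\subsection{\textbf{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:net}}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
All spectral quantities are taken at $t=0$. Let $1/n\le\rho\le1$. Both data are bounded by $M$, so the left side of \eqref{point} is at most $\Lambda=C\rho^{-p}$ on $\mathcal K_{\rho/2}$ for both. Let $Y_j(z)$ be the average of $\gamma$ over the chosen window in stratum $j$. Let $\tilde Y_j(z)$ be the average of $\tilde\gamma$ over that stratum.

\medskip
\noindent\textbf{Error within a window.} From $|\psi|^2=2\gamma F$ and $DF=2\gamma F$ we get $|\Psi(s)|\le\Lambda e^{-s/\Lambda}$. Also $|\Psi'|\le\Lambda|\Psi|$ and $|\gamma-\tilde\gamma|\le\Lambda^2|m-\tilde m|$. Integration by parts in \eqref{wronsk} gives
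\[
\sup_{z\in\mathcal K_\rho}|\gamma(x)-\tilde\gamma(\tilde x)|\le2\Lambda^5\int_0^\infty e^{-2s/\Lambda}|I(s)|\,ds,\qquad
I(s)=\int_0^s\big[q_0(x-\delta s')-\tilde q_0(\tilde x-\tilde\delta s')\big]ds' .
\]
Take $x=x_j+\delta s_0$ and $\tilde x=j/n+\tilde\delta s_0$, with $0\le s_0\le n$. For $s\le s_0$, the integral $I(s)$ covers at most $ns$ full cells and two partial cells. Given $x_j$, the full cells contribute independent centered variables bounded by $2M/n$. Hence $\E|I(s)|\le C\sqrt{(1+s)/n}$. For $s>s_0$ we use $|I(s)|\le2Ms$. The average of $\E|I(s)|$ over $s_0$ is thus at most $C(1+s)^2n^{-1/2}$, and
\[
\E\sup_{\mathcal K_\rho}|Y_j-\tilde Y_j|\le C\Lambda^8n^{-1/2}.
\]

\noindent\textbf{Bias of the window choice.} The $K$ windows cover their stratum except for a length less than $n\delta\le n^{-2}$. Therefore $n^{-1}\E Y_j$ differs from the integral of $\gamma$ over the stratum by at most $2\Lambda n^{-2}$.

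\medskip
\noindent\textbf{Fluctuation of the window choice.} The $Y_j$ are independent and bounded by $\Lambda$. By Cauchy's estimate for $m$, they are $C\Lambda^3/\rho$-Lipschitz on $\mathcal K_\rho$. This set has a $1/n$-net with at most $C(n/\rho)^2\le Cn^4$ points. Hoeffding's inequality and a union bound give
\[
\E\sup_{z\in\mathcal K_\rho}\max_{j\le n}\Big|\frac1n\sum_{i<j}(Y_i-\E Y_i)\Big|\le C\Lambda\sqrt{\frac{\log n}n}+\frac{C\Lambda^3}{\rho n}.
\]

Rounding $y$ to a multiple of $1/n$ changes $G-\tilde G$ by at most $2\Lambda/n$. Adding the errors, we find an absolute $p$ such that
\[
\E\sup_{[0,1]\times\mathcal K_\rho}|G-\tilde G|\le C\rho^{-p}n^{-1/3}.
\]
Choose $\rho=n^{-1/(3p+6)}$, so that the right side equals $C\rho^2$. By Markov's inequality, Theorem~\ref{thm:stab} applies outside an event of probability at most $C\rho$. On that event the error is at most $2M$. The expected error is therefore at most $C\rho^{1/3000}$, which is $CN^{-\alpha}$ for an absolute $\alpha>0$.
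\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:net}]
Take $v_0(x)=(q_0(x)+M,x,0,\dots,0)$. Let $\mathsf W$ keep only the second channel, and let $\phi_i$ send $N$ times the first channel to channel $i+2$. Then
\[
v_1(x)=(0,\,x,\,q_0(y_1)+M,\dots,q_0(y_N)+M).
\]
Truncate $\tilde q(T)$ to Fourier modes $|j|\le N$, at a cost of at most $M/N$ in $H^{-1}$. By well-posedness, the value of the truncation at $x$ is a continuous function of $x$ and the sampled values, on $[0,1]\times[-M,M]^N$. This function depends only on $N$ and $T$. ReLU networks are dense in the continuous functions on a compact set \cite{leshno}. Choose $\mathsf Q$ to approximate it within $1/N$.
\end{proof}

\subsection{\textbf{Proofs of Theorem \ref{thm:low} and Corollary \ref{cor:iid}}}

\begin{proof}[Proof of Theorem \ref{thm:low}]
If $q$ solves \eqref{kdv}, then $Aq(x,At)$ solves it with dispersion length $\sqrt A\,\delta$. It suffices to prove the statement for data bounded by one and intervals of length $\delta$, at every sufficiently small time $\tau$. We then take $A=\tau/T\le M$ and $C_k=A^{-1/2}$. Constants below may depend on $k$, but depend on $\tau$ only where indicated.

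\medskip
\noindent\textbf{Two random inputs.} Choose nonzero smooth functions $0\le\varphi_i\le1$ supported in $((i-1)/k,i/k)$, for $1\le i\le k$. For $\xi\in\{0,1\}^k$ put
\[
V_\xi=\sum_{i=1}^k(1-\vartheta-\xi_i)\varphi_i .
\]
Let $\mathbf 1=(1,\dots,1)$. If $\vartheta=0$ and $\xi\ne\mathbf 1$, the lowest Neumann eigenvalue of $-\partial^2+V_\xi$ on $(0,1)$ is positive. Fix $\vartheta\in(0,1)$ so small that this remains true.

The potential $V_{\mathbf 1}$ is nonpositive and nonzero. On $J$ consecutive copies of it, take the test function that equals one except on the two end copies, where it falls linearly to zero. For a large fixed $J$, its Rayleigh quotient is a negative number $-e_0\in(-1,0)$.

Place $\lfloor1/(4\delta)\rfloor$ consecutive blocks of length $\delta$ immediately to the left of $0$. On each block, let $q_0$ be a copy of some $V_\xi$, rescaled in $x$. Set $q_0=0$ elsewhere, so that $q_0$ vanishes on $[0,3/4]$. The labels $\xi$ of different blocks are independent. In ensemble B they are uniform on the parity class of $\mathbf 1$. In ensemble A they are uniform on the other parity class. Any $k-1$ coordinates of a label have the same law in both ensembles.

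Choose a smooth function $\zeta$ supported in $[0,1/2]$, with a smooth square root. Let it increase from $0$ to $1$ on $[0,\tau^2]$, equal $1$ on $[\tau^2,1/4]$, and be independent of $\tau$ on $[1/4,1/2]$. Let $\omega$ be the restriction of $\zeta'$ to $[0,\tau^2]$. This is a probability density, and we can arrange $\|\omega'\|_\infty\le C\tau^{-4}$.

\medskip
\noindent\textbf{Ensemble A.} Neumann bracketing gives $-D^2+q_0\ge0$ on $\mathbb T$. The periodic spectrum is conserved. Testing with $\sqrt\zeta$ gives
\begin{equation}\label{ensA}
\int\zeta q(\tau)\ge-C_\tau\delta^2 .
\end{equation}

\noindent\textbf{Ensemble B has a positive flux.} Let $s\in(0,1)$ and $\delta\le\tau^{10}$. Apply Lemma~\ref{lem:avg} at $t=0$, with a density that is at least $1/(3s\tau)$ on $[-s\tau,0]$ and has derivative $O((s\tau)^{-2})$. For $\tau$ small in terms of $s$, we obtain
\begin{equation}\label{smallg}
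0\le-G(-s\tau,z)/\tau\le C_0s\qquad(|z|\le3),
\end{equation}
with $C_0$ independent of $s$. Fix $s$ so that $C_0s<4e_0^{3/2}$.

Call a datum \emph{rich} if $[-s\tau,0]$ contains at least $c_1\tau/\delta$ disjoint runs of $J$ blocks labelled $\mathbf 1$, where $c_1=s2^{(1-k)J}/(2J)$. For fixed $\tau$, the law of large numbers shows that a datum from B is rich with probability tending to one as $\delta\to0$. By the min-max principle, the operator $-D^2+q_0$ of a rich datum has at least $c_1\tau/\delta$ Dirichlet eigenvalues on $[-s\tau,0]$ that lie in $[-1,-e_0]$.

We claim that there is $c_0>0$ such that, for all small $\tau$, all $\delta\le\tau^{10}$ and all rich data,
\begin{equation}\label{flux}
\frac1\tau\int_0^\tau\|q(t)\|_\omega^2\,dt\ge c_0 .
\end{equation}
Otherwise the left side tends to zero along a sequence with $\tau\to0$. We work in the disc $|z|<3$ and extend functions evenly across the real axis.

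Since $\delta\|\omega'\|_\infty\to0$, the time average of $\nu^2$ in Lemma~\ref{lem:avg} tends to zero. By \eqref{avg}, $\gamma$ is bounded in $L^4(\omega\,dx\,dt/\tau)$ uniformly in $z$, and the norm of $\gamma-a$ in that space tends to zero for each nonreal $z$. On the support of $\omega$ we have $|\Gamma(x,t,z)-\Gamma(0,t,z)|\le\|\gamma\|_4\,\tau^{3/2}$. Integrating \eqref{time} against $\omega\,dx\,dt/\tau$ therefore gives
\begin{equation}\label{free}
\Gamma(0,\tau,z)/\tau\longrightarrow8a^3+12Ea=-4\re\kappa^3 ,
\end{equation}
pointwise and boundedly off the real axis.

Let $\mathcal D(z)$ be the upper right entry of $\mathbf T((0,0),(-s\tau,0);z)$. Its zeros are the Dirichlet eigenvalues on $[-s\tau,0]$. By \eqref{diag}, $\mathcal D=(\mu-\mu_+)/(m-m_+)$, with the denominator evaluated at $(-s\tau,0)$. Fix $z$ with $\eta>0$. Since $|q_0|\le1$, Lemma~\ref{lem:point} keeps $\gamma$, $|m-m_+|$ and $|\mu\mu_+|$ between positive constants. Hence $\log|\mu|=-G(-s\tau,z)/\delta+O(1)\to\infty$, and
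\[
\frac\delta\tau\log|\mathcal D(z)|+\frac{G(-s\tau,z)}\tau\longrightarrow0 .
\]
The subharmonic functions $(\delta/\tau)\log|\mathcal D|$ are locally uniformly bounded above, by \eqref{transfer}, \eqref{smallg} and the sub-mean inequality. Such a sequence either tends to $-\infty$ locally uniformly, or has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function \cite[Theorem 4.1.9]{hormander}. The last display excludes the first case. Call the limit $g$, and pass to a subsequence that also converges almost everywhere. Then $0\le g\le C_0s$ almost everywhere. The eigenvalue count gives
\[
(\Delta g)([-1,-e_0])\ge2\pi c_1>0 .
\]

By \eqref{transfer} and \eqref{free}, the subharmonic functions $S((0,\tau),(-s\tau,0);\cdot)/\tau$ converge in $L^1_{\rm loc}$ to $|g-4\re\kappa^3|$. By the choice of $s$, this limit equals $4\re\kappa^3-g$ near $[-1,-e_0]$. The function $\re\kappa^3$ is harmonic there. So $\Delta g\le0$ near that interval. This contradiction proves \eqref{flux}.

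\medskip
\noindent\textbf{Flux from the other side.} We use the Miura substitution \cite{miura}. Let $E_0\in[-1,1]$ be the conserved lowest periodic eigenvalue. Let $v=D\varphi/\varphi$, where $\varphi>0$ is its eigenfunction at time $t$. Then $q-E_0=Dv+v^2$, and
\[
\int\big((Dq)^2+2(q-E_0)^3\big)=\int\big((D^2v)^2+10v^2(Dv)^2+2v^6\big).
\]
The left side is conserved and is at most $C$ initially. Since $\int|Dv|^3=-2\int v|Dv|D^2v$, it follows that $\int\big(|q|^3+(Dq)^2\big)\le C$ at all times. Test the identity
\[
(q^2)_t=\partial_x\big[4q^3+3(Dq)^2-D^2(q^2)\big]
\]
with a fixed nonnegative cutoff supported in $(0,3/4)$ and equal to one on $[1/4,1/2]$. This gives $\int_{1/4}^{1/2}q(t)^2\le Ct$. For rich data, \eqref{kdv} and \eqref{flux} now give
\begin{equation}\label{ensB}
\int\zeta q(\tau)=\int_0^\tau\!\!\int\big(\delta^2\zeta'''q-3\zeta'q^2\big)\le-3c_0\tau+C\tau^2+C_\tau\delta^2 .
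\end{equation}

\noindent\textbf{Coupling the two inputs.} Fix a small $\tau$, and then let $\delta$ be small. By \eqref{ensA} and \eqref{ensB}, every solution from A and every solution with a rich datum are at $H^{-1}$ distance at least $\varepsilon'=c_0\tau/\|\zeta\|_{H^1}$ at time $\tau$.

Condition on a sample with fewer than $k$ points in each block. It reveals at most $k-1$ coordinates of each label. We can therefore couple the two ensembles so that all sampled values agree, and the predictor returns the same output for both. The datum from B is rich with probability at least $1/2$, and then the two errors add up to at least $\varepsilon'$. The condition on the sample has probability at least $1/2$. Hence the mean errors on the two ensembles add up to at least $\varepsilon'/4$, and some datum has expected error at least $\varepsilon'/8$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iid}]
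Among $N$ independent uniform points, some $k$ lie in an interval of length $C_k\delta$ with probability at most $N^k(C_k\delta)^{k-1}$. This is at most $1/2$ when $N\le c_k\delta^{-1+1/k}$, so Theorem~\ref{thm:low} gives the first part.

For the second part, choose $n$ so that the bound in Theorem~\ref{thm:main} is at most $\varepsilon/2$. Put $k'=n^2$ and draw $N'=\lceil B\delta^{-1+1/k'}\rceil$ points. Call a window \emph{full} if each of its cells contains a point. If every stratum has a full window, choose one uniformly in each stratum, choose one point uniformly in each of its cells, and run Algorithm~\ref{alg}. Otherwise return zero.

The law of the cell counts is invariant under permutations of the windows within each stratum. Given the counts, the points are independent and uniform in their cells. Conditionally on success, the selected points therefore have exactly the law \eqref{design}.

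Except with probability $2/N'$, the sample contains a Poisson process of intensity $N'/2$. For that process, windows are full independently. For small $\delta$, each is full with probability
\[
\big(1-e^{-N'\delta/(2n)}\big)^{k'}\ge(B/4n)^{k'}\delta .
\]
Since $K\ge1/(2n^2\delta)$, the probability of failure is at most $n\exp\big(-(B/4n)^{k'}/(2n^2)\big)+2/N'$. For large $B$ this is below $\varepsilon/(2M)$. The error on failure is at most $M$, which completes the proof.
\end{proof}

\end{document}
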